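# Near-Quadratic versus Exponential Worst-Case Conditioning of the Balance Equations of G/G/1+G Queues with Bounded Service and Patience Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mehrotra bound the supremum-norm error of a finite-state approximation of a Markov chain by a kernel error times a sensitivity factor, which they compute instance by instance. We ask how large this sensitivity can be for their main example, the virtual waiting time of a G/G/1+G queue with i.i.d. customers and bounded service and patience times. Let $\tau<\infty$ be the largest mean number of arrivals needed to empty the system. In total variation, the condition number of the balance equations is at most $\tau$. Under the supremum norm there is a dichotomy. If patience is independent of the other inputs, the condition number is $O(\tau^2\log^4(2\tau))$ uniformly over all distributions, and the order $\tau^2$ occurs. If service and patience may be dependent, it can exceed $e^{\tau-1}$ and is at most $\exp(O(\tau^2\log(2\tau)))$. In terms of the mean time $\tau^*$ until the system has emptied from every initial state, the dependent worst case is $e^{\Theta(\tau^*)}$ as $\tau^*\to\infty$. The upper bounds require no smoothness, while the lower bounds hold even for smooth densities. The exponential behavior comes from a counting result: in the worst case, a point has $e^{\Theta(\sqrt n)}$ expected preimages under a composition of $n$ i.i.d. two-branch piecewise translations.

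**Key words:** stationary distribution, condition number, finite approximation, abandonment, piecewise translation.

## 1. Introduction.

Consider a first-come-first-served queue with one server. Customer $i$ has service time $s_i$ and patience time $y_i$, and the next customer arrives $t_i$ time units later. Successive virtual waiting times are obtained by iterating the random maps

$$F_i(w)=\big[w+s_i\mathbf 1\{w<y_i\}-t_i\big]_+ . \tag{1}$$

Let $P$ be the resulting transition kernel and $p$ its stationary distribution. A numerical method returns a proxy $\mu$ whose residual $\mu-\mu P$ can be computed, whereas its error $\mu-p$ cannot. Write $\|\cdot\|$ for the supremum norm of the distribution function of a measure. The residual controls the error through

$$\|\mu-p\|\le \Gamma\,\|\mu-\mu P\|, \tag{P1}$$

$$\text{where}\quad \Gamma=\Gamma(P):=\sup\Big\{\frac{\|\nu\|}{\|\nu-\nu P\|}:\ \nu\ne0\text{ is a finite signed measure of total mass }0\Big\}. \tag{P2}$$

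Li and Mehrotra [14] chose this norm because a discrete proxy can approach a continuous law in it, which is impossible in total variation. Their error bound has the form $e_1e_2$, where $e_1$ is a kernel error and $e_2$ is obtained from linear programs. Up to a factor of three, $e_2$ is the condition number (P2) of the approximate chain. For each fixed queue with smooth inputs, a compactness argument in [14] shows that $e_2$ stays bounded as the grid is refined, but it gives no estimate of the bound.

This paper asks: *is a queue that empties quickly also well conditioned under the supremum norm?* The answer depends on whether patience is independent of service.

### 1.1. Contributions and Techniques.

Throughout, customers are i.i.d., service and patience times are bounded, and $\tau<\infty$. The emptying times $\tau\le\tau^*$ are defined in Section 2.

**A Dichotomy.** Table 1 summarizes Theorems 1–3. With independent patience, the worst case is quadratic in $\tau$ up to logarithms. With dependent patience, it is exponential in $\tau^*$. In both cases $\Gamma$ is bounded by a function of $\tau$ alone.

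**Table 1.** Bounds on $\Gamma$. Here $C$ is an absolute constant and $a>1$.

| Patience | Upper bound for every queue | Lower bound on $\sup\{\Gamma:\tau^*\le a\}$ |
|---|---|---|
| Independent | $C\tau^2\log^4(2\tau)$ | $2a^2-a$ |
| Possibly dependent | $\exp\big(C\min\{\tau^*,\ \tau^2\log(2\tau)\}\big)$ | $2ae^{a-1}-a$ |

**Error Bounds without Smooth Patience.** For mutually independent inputs, $p$ is Lipschitz in the three input distribution functions, with constant $\Gamma$. If the inter-arrival time also has a bounded density, the scheme of [14] on $N$ equally spaced states has error $O(1/N)$ for arbitrary bounded service and patience laws (Corollary 1).

**Counting Preimages.** We control $\Gamma$ by counting the initial states that reach a given level after $n$ arrivals. The expected count depends only on the kernel, so we may change the way trajectories are coupled. We draw the increments from a small number of stacks. The displacement then depends mainly on how many items each stack supplies, and not on their order. In the lower bound, preimages correspond to decreasing subsequences of a random word.

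### 1.2. Related Literature.

**Perturbation Bounds.** Bounds that are linear in a hitting or mixing time are classical in total variation [6, 16, 18]. Wasserstein analogues hold under contraction assumptions [19]; see [20] for a survey. Hervé and Ledoux [10] use weak perturbation theory to obtain total variation errors for finite-rank approximations. Monotone kernels do not expand the supremum norm, a fact underlying the stability theory in [8, 12]. The maps (1) are neither monotone nor continuous. We know of no earlier distribution-free bound on $\Gamma$ for this queue.

**Queues with Abandonment.** The stability of (1) is studied in [2]. Diffusion and robust approximations appear in [11, 24], and continuity bounds in the uniform metric for a loss system appear in [1]. Wu, Bassamboo and Perry [23] show that dependence between service and patience has a large effect on performance. Our results concern its effect on conditioning.

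**Piecewise Translations.** Iterates of one fixed piecewise translation or isometry have subexponential complexity [4, 5]. Gorodetski and Kleptsyn [9] study synchronization for a fixed double rotation composed with uniform random shifts. Here we need bounds that are uniform over all laws of the random map.

**Borrowed Tools.** Stack representations come from [7, 22], and symmetrization with additional samples comes from [21]. Lemma 3 is an inequality of Lasota–Yorke type [13]. The comparison in Lemma 6 is in the spirit of the sample-path arguments of [3]. The number of monotone subsequences of a random permutation was analyzed in [15].

### 1.3. Organization.

Section 2 fixes the setting. Sections 3 and 4 prove the upper bounds for independent and dependent patience, respectively. Section 5 proves the lower bounds. Section 6 derives error bounds for perturbation and finite approximation, and Section 7 concludes. Appendix A states the two results quoted from the literature.

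## 2. Preliminaries.

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

### 2.1. The Queue and Its Emptying Times.

Let $\Omega=[0,1]$ and $\Phi_n=F_n\circ\dots\circ F_1$. Define

$$T(u)=\min\{n\ge1:\Phi_n(u)=0\},\qquad T^*=\sup_{u\in\Omega}T(u),\qquad \tau=\sup_{u\in\Omega}\mathbb E\,T(u),\qquad \tau^*=\mathbb E\,T^*.$$

**Assumption 1.** The triples $(s_i,y_i,t_i)$ are i.i.d. copies of a nonnegative triple $(s,y,t)$ with $s+y\le1$, and $\tau<\infty$.

For bounded $s$ and $y$, the inequality $s+y\le1$ is a choice of time unit. It ensures that $F_i$ maps $\Omega$ into itself. We say that *patience is independent* if $y$ is independent of $(s,t)$.

The ergodicity condition $\mathbb P(s<t)>0$ of [14] makes both emptying times finite. Indeed, suppose $\mathbb P(t-s\ge1/k)\ge\alpha>0$ for an integer $k$. Any $k$ consecutive customers of this kind empty the system from every state, so $\tau\le\tau^*\le k\alpha^{-k}$.

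We will use the tail bounds

$$\sup_{u\in\Omega}\mathbb P(T(u)>n)\le2^{1-n/(2\tau)},\qquad \mathbb P(T^*>n)\le2^{1-n/(2\tau^*)}. \tag{2}$$

They hold because both left sides are submultiplicative in $n$ and, by Markov's inequality, are at most $1/2$ at $n=\lfloor2\tau\rfloor$ and $n=\lfloor2\tau^*\rfloor$, respectively.

Let $\Psi_n:\mathbb R\to\mathbb R$ be the composition of the first $n$ maps (1) with the positive part omitted. Then $\Psi_n(u)=\Phi_n(u)$ whenever $T(u)>n$.

### 2.2. Norms and Condition Numbers.

For a finite signed measure $\nu$ on $\Omega$, let $\|\nu\|=\sup_x|\nu([0,x])|$. For $g:\Omega\to\mathbb R$, let $V(g)$ be its total variation and let $\operatorname{osc}(g)=\sup g-\inf g\le V(g)$. Put

$$\gamma_n=\sup\{V(P^ng):V(g)\le1\}.$$

The next two lemmas are standard.

**Lemma 1 (Duality).** *If $\nu(\Omega)=0$, then $|\nu(g)|\le V(g)\|\nu\|$. Consequently $\|\nu P^n\|\le\gamma_n\|\nu\|$.*

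*Proof:* By the Jordan decomposition, we may assume that $g$ is nondecreasing. Then $\nu(g)=\int_{g(0)}^{g(1)}\nu(\{g>z\})\,dz$. Each set $\{g>z\}$ is a terminal interval of $\Omega$, so its measure is at most $\|\nu\|$ in absolute value. For the second claim, take $g=P^n\mathbf 1_{[0,x]}$. ∎

**Lemma 2 (Poisson Equation).** *Under Assumption 1, for every bounded measurable $g$ there is an $f$ with $f-Pf=g-p(g)$ and $\operatorname{osc}(f)\le\tau\operatorname{osc}(g)$.*

*Proof:* Let $\bar g=g-p(g)$ and $f(u)=\mathbb E\sum_{0\le i<T(u)}\bar g(\Phi_i(u))$. Theorem A.1 gives $f(0)=0$, so conditioning on the first step gives $f=\bar g+Pf$. Since $\inf\bar g\le0\le\sup\bar g$, the values of $f$ lie in $[\tau\inf\bar g,\ \tau\sup\bar g]$. ∎

Taking $g$ to be an indicator shows that the total variation analogue of $\Gamma$ is at most $\tau$.

We next relate $\Gamma$ to $e_2$. Given a finite grid containing $0$ and $1$, let $\Pi$ be the kernel that rounds up to the grid. The approximate kernel of [14] is $\hat P=\Pi P\Pi$, and $e_2$ is the norm of the inverse of

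$$\nu\mapsto\eta=\nu-\nu\hat P-\nu(\Omega)\delta_0$$

(Theorem A.2). Therefore

$$\Gamma(\hat P)\le e_2\le2\Gamma(\hat P)+1. \tag{3}$$

The first inequality follows by restricting to $\nu(\Omega)=0$. For the second, note that $\nu(\Omega)=-\eta(\Omega)$. If $\hat p$ is stationary for $\hat P$, then $\nu-\nu(\Omega)\hat p$ has mass zero and residual $\eta-\eta(\Omega)\delta_0$, whose norm is at most $2\|\eta\|$.

## 3. Conditioning with Independent Patience.

**Theorem 1 (Near-Quadratic Conditioning).** *Suppose Assumption 1 holds and patience is independent. Then $\gamma_n\le2n+1$ for all $n$, and*

$$\Gamma\le C\tau^2\log^4(2\tau).$$

*If moreover $\theta:=\mathbb P(t\ge1)>0$, then $\Gamma\le2\theta^{-2}-\theta^{-1}$.*

The proof has three steps. Subsection 3.1 reduces the problem to counting preimages. Subsection 3.2 shows that an initial state chosen with knowledge of the summed future increments is still unlikely to avoid emptying. These two steps do not use independence of patience. Subsection 3.3 applies them with two stacks.

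### 3.1. Reduction to Counting Preimages.

Define

$$N_n(x)=\#\{u\in\Omega:\Phi_n(u)=x,\ T(u)>n\},\qquad \beta_n=\operatorname*{ess\,sup}_x\mathbb E N_n(x),\qquad \sigma_n=\sum_{i=0}^n\beta_i .$$

Let $\mathcal I_n$ be the partition of $\Omega$ according to which of the first $n$ customers are served. By induction, each $I\in\mathcal I_n$ is an interval on which $\Phi_n(u)=\max\{u+d_I,e_I\}$ for some constants $d_I$ and $e_I$. On $I$, we have $T(u)>n$ exactly when $u+d_I>e_I$. Hence $N_n$ is a finite sum of indicators of intervals, and for Borel sets $E$,

$$\int_E\mathbb EN_n(x)\,dx=\int_\Omega\mathbb P\big(\Phi_n(u)\in E,\ T(u)>n\big)\,du. \tag{4}$$

In particular, $\beta_n$ depends only on $P$. By Fatou's lemma, the one-sided limits satisfy $\mathbb EN_n(x\pm)\le\beta_n$ for every $x$.

**Lemma 3 (Variation Inequality).** *For every $g$ of bounded variation and every $n\ge1$,*

$$V(P^ng)\le\beta_nV(g)+\sigma_{n-1}\operatorname{osc}(g).$$

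*In particular, $\gamma_n\le\sigma_n$.*

*Proof:* Let $H=[x,\infty)$. Suppose $\Phi_n(I)$ meets both $H$ and its complement. Then the image of $I\cap\{T>n\}$ contains a left neighborhood of $x$. So at most $N_n(x-)$ intervals $I\in\mathcal I_n$ have this property. For $H=(x,\infty)$ the corresponding bound is $N_n(x+)$. In both cases the expected number is at most $\beta_n$.

Apply this first to $H=[y_{n+1},\infty)$, which is independent of the first $n$ customers. The intervals being counted are those split by the next service decision. Summing over the steps gives $\mathbb E|\mathcal I_n|\le1+\sigma_{n-1}$.

Next apply it to the superlevel sets of a nondecreasing $g$, and integrate over the level. The variations of $g\circ\Phi_n$ inside the intervals of $\mathcal I_n$ then have expected sum at most $\beta_nV(g)$. The Jordan decomposition extends this to general $g$.

Each of the $|\mathcal I_n|-1$ boundaries between intervals adds at most $\operatorname{osc}(g)$ to the variation. Since $P^ng=\mathbb E[g\circ\Phi_n]$, the lemma follows. ∎

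**Lemma 4 (From Counts to Conditioning).** *Let $L=\lceil4\tau\rceil$. If*

$$\sigma_n\big(\beta_n+2^{-\lfloor n/L\rfloor}\big)\le\tfrac12, \tag{5}$$

*then $\Gamma\le2\sum_{i<2n}\gamma_i$.*

*Proof:* Let $\mathcal A=L^{-1}\sum_{i<L}P^i$. With $f$ as in Lemma 2, we have $\mathcal Ag-p(g)=(f-P^Lf)/L$. Thus $\operatorname{osc}(\mathcal Ag)\le\operatorname{osc}(g)/2$.

Put $r=\lfloor n/L\rfloor$ and $\mathcal R=P^n\mathcal A^r$. The operator $\mathcal A^r$ is a convex combination of powers $P^i$ with $i\le n$, so $V(\mathcal A^rg)\le\sigma_nV(g)$. Lemma 3 and (5) give $V(\mathcal Rg)\le V(g)/2$. By Lemma 1, $\|\nu\mathcal R\|\le\|\nu\|/2$ whenever $\nu(\Omega)=0$, and therefore $\|\nu\|\le2\|\nu-\nu\mathcal R\|$.

Finally, $\mathcal R$ is a convex combination of powers $P^j$ with $j\le2n$, and $\nu-\nu P^j=\sum_{i<j}(\nu-\nu P)P^i$. Lemma 1 completes the proof. ∎

### 3.2. Stacks and Anticipating Initial States.

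Put $m=\lceil22\tau\rceil$. By (2), $\mathbb P(T(u)>m)\le2^{-10}$ for every $u\in\Omega$.

**Definition 1 (Stack Representation).** A stack representation consists of mutually independent i.i.d. sequences: one sequence of *marks*, and finitely many sequences of items, called *stacks*. At step $i$, the current state and the $i$-th mark select a stack. Its first unused item is consumed and, together with the state, determines the increment. We require the following.

1. From each deterministic $w$, the trajectory has the law of $(\Psi_n(w))_{n\ge0}$.
2. Each mark is *regular* or *rare*. A regular mark selects one of $K$ *main* stacks, through a step function of the state with at most $K$ discontinuities. The items of the main stacks are the increments themselves.
3. A rare mark selects a stack that is not main. A mark is rare with probability at most $1/(4m)$.

A trajectory *survives* $n$ steps if it starts in $\Omega$ and lies in $(0,1]$ after each of these steps. From a deterministic $u\in\Omega$, this has probability $\mathbb P(T(u)>n)$.

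**Lemma 5 (Survival from an Anticipating State).** *Fix $n\ge1$ and integers $0\le c_1,\dots,c_K\le n$. Let $u$ be a measurable function of the stacks that are not main and of the $K$ sums formed by the first $c_j$ items of main stack $j$. Let $E$ be the event that the trajectory from $u$ survives $n$ steps and consumes at most $c_j$ items from each main stack $j$. Then*

$$\mathbb P(E)\le\pi_n:=(2n)^{CK}\exp\Big(-\frac{c\,n}{K\tau\log(2n)}\Big).$$

*Proof:* Let $r=\lfloor n/m\rfloor$, and let $d$ be the largest multiple of $4$ with $16Kd\log(2n)\le r$. It suffices to prove

$$\mathbb P(E)\le9(K+2)(n+1)^{2K}2^{-d}. \tag{6}$$

We may assume $d\ge4$, and hence $m\le n$.

(*Independent trials.*) Fix $\mathbf i=(i_1,\dots,i_K)$ with $0\le i_j\le c_j$. Consider the last $i_j$ of the first $c_j$ items of each main stack $j$. Let $\mathcal U_{\mathbf i}$ be these $K$ collections, regarded as unordered multisets.

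From collection $j$, in its original order, cut $d$ disjoint lists of length $\lfloor i_j/d\rfloor$. Adding $d$ fresh lists of $m$ marks gives $d$ i.i.d. *trials*. Let $S_l$ be the set of initial states from which trial $l$ survives $m$ steps, using only regular marks and the items in its own lists.

For deterministic $w$ we have $\mathbb P(w\in S_l)\le2^{-10}$. By Fatou's lemma, the same bound holds for the event that $S_l$ contains a right neighborhood of $w$.

Within a trial, the vector of consumed counts has at most $(m+1)^K$ values. Given the trial, this vector determines the displacement and the next mark. The state is compared only with $0$, $1$ and at most $K$ discontinuities of that mark. Hence $\mathbf 1_{S_l}$ is constant between consecutive points of a set of at most $Q=(K+2)(m+1)^K$ *cut points*. These depend only on trial $l$ and include $0$ and $1$.

Let $O_{\mathbf i}$ be the event that some state belongs to more than $d/4$ of the sets $S_l$. On this event, a cut point of one trial, or a right neighborhood of it, belongs to at least $d/4$ of the other sets. Those sets are independent of the cut point. Therefore

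$$\mathbb P(O_{\mathbf i})\le2dQ\cdot2^d\cdot2^{-10d/4}\le2Q\,2^{-d}.$$

Call $\mathbf i$ *good* if $\mathbb P(O_{\mathbf i}\mid\mathcal U_{\mathbf i})\le1/4$. Markov's inequality and a union bound give

$$\mathbb P(\text{some }\mathbf i\text{ is not good})\le8(K+2)(n+1)^{2K}2^{-d}. \tag{7}$$

Given $\mathcal U_{\mathbf i}$, the items are in uniformly random order, so the trials are identically distributed. If $\mathbf i$ is good, then for all $w$ simultaneously,

$$\mathbb P(w\in S_1\mid\mathcal U_{\mathbf i})=\frac1d\,\mathbb E\big[\#\{l:w\in S_l\}\mid\mathcal U_{\mathbf i}\big]\le\frac14+\frac14. \tag{8}$$

(*Running the trajectory.*) Reveal the stacks that are not main, and the multisets of the first $c_j$ items of the main stacks. This determines $u$. Then reveal marks and consumed items one step at a time. Stop the trajectory if it fails to survive or requests more than $c_j$ items from a main stack $j$.

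At any time, let $\mathbf i$ count the items that remain. The past determines the current state and $\mathcal U_{\mathbf i}$. Given the past, the remaining items of the different stacks are in independent uniform orders, and the future marks are fresh.

Divide the first $rm$ steps into $r$ blocks of length $m$. Call a block *quiet* if either of the following holds:

- it contains a rare mark;
- the trajectory enters it with a good $\mathbf i$, survives it, and consumes at most $\lfloor i_j/d\rfloor$ items from each main stack $j$.

By (8), each block is quiet with conditional probability at most $1/4+1/2$. The number $X$ of quiet blocks therefore satisfies $\mathbb E2^X\le(7/4)^r$.

Suppose $E$ occurs and every $\mathbf i$ is good. A block that is not quiet multiplies some nonzero $i_j$ by a factor less than $1-1/d$. This can happen at most $1+d\log n$ times for each $j$. Hence $X\ge r-K(1+d\log n)$, an event of probability at most

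$$2^{K(1+d\log n)}(7/8)^r\le(2n)^{Kd}e^{-r/8}\le e^{-r/16}\le2^{-d}.$$

Adding (7) proves (6). ∎

To apply Lemma 5, we attach to each $n$-step trajectory a *record* $\rho$ from a finite set. The record includes the number of items consumed from each stack. Together with the stacks, it determines the total displacement $Z_\rho$. Substituting $x=u+Z_\rho$ in (4), separately for each record, gives

$$\beta_n\le\sup_x\sum_\rho\mathbb P\big(\text{the trajectory from }x-Z_\rho\text{ survives }n\text{ steps and has record }\rho\big). \tag{9}$$

For the records used below, $x-Z_\rho$ has the form required by Lemma 5. Every term in (9) is then at most $\pi_n$.

### 3.3. Two Stacks.

Suppose patience is independent. Use $y_1,y_2,\dots$ as marks, all of them regular. Let one stack contain independent copies $a_1,a_2,\dots$ of $s-t$, and let another contain independent copies $b_1,b_2,\dots$ of $-t$. At step $i$, select the first stack if the state is below $y_i$, and the second otherwise. This is a stack representation with $K=2$.

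**Lemma 6 (Linear Growth).** *If patience is independent, then $\gamma_n\le2n+1$.*

*Proof:* Run this construction with a positive part taken after each step. Let $W_n(u)$ be the state after $n$ steps, and let $k_n(u)$ be the number of items taken from the first stack. For each fixed $u$, this is a chain with kernel $P$.

The sum $Z(k,j)=a_1+\dots+a_k+b_1+\dots+b_j$ is nonincreasing in $j$. Writing $k_i=k_i(u)$ and unrolling the recursion gives

$$W_n(u)=Z(k_n,n-k_n)+\max\Big\{u,\ \max_{1\le i\le n}\big[-Z(k_i,i-k_i)\big]\Big\}. \tag{10}$$

Let $u\le u'$ and $k_i'=k_i(u')$. We claim that $k_n'\le k_n$ for all $n$, and that $W_n(u)\le W_n(u')$ whenever $k_n'=k_n$.

Suppose $k_i'\le k_i$ for all $i\le n$. If $k_n'<k_n$, then $k_{n+1}'\le k_{n+1}$. If $k_n'=k_n$, then for each $i\le n$ there is an $i'\in[i,n]$ with $k'_{i'}=k_i$, because the counts increase by steps of at most one. Since

$$-Z(k_i,i'-k_i)\ge-Z(k_i,i-k_i),$$

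formula (10) gives $W_n(u)\le W_n(u')$. If the trajectory from $u'$ now selects the first stack, so does the trajectory from $u$. This proves the claim.

It follows that $W_n$ is nondecreasing on each of at most $n+1$ intervals that partition $\Omega$. Thus $V(g\circ W_n)\le(n+1)V(g)+n\operatorname{osc}(g)$. Taking expectations proves the lemma. ∎

*Proof of Theorem 1:* Take as the record the two numbers of items consumed. There are $n+1$ records, so (9) gives

$$\beta_n\le(n+1)\min\{1,\pi_n\},\qquad \sigma_n\le(n+1)^2.$$

Let $n=\lceil C_0\tau\log^2(2\tau)\rceil$. As $C_0\to\infty$, the ratio $n/(\tau\log^2(2n))$ tends to infinity uniformly in $\tau\ge1$. Hence (5) holds for a sufficiently large absolute constant $C_0$. Lemmas 4 and 6 give $\Gamma\le8n^2$.

For the last claim, note that $t_i\ge1$ sends every state to $0$. Thus $P=\theta\delta_0+(1-\theta)P_0$, where $P_0$ is again of the form (1) with independent patience. If $\nu(\Omega)=0$, then

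$$\nu=\sum_{i\ge0}(1-\theta)^i(\nu-\nu P)P_0^i .$$

The proof of Lemma 6 does not use $\tau<\infty$, so it applies to $P_0$. Therefore $\Gamma\le\sum_{i\ge0}(2i+1)(1-\theta)^i=2\theta^{-2}-\theta^{-1}$. ∎

## 4. Conditioning with Dependent Patience.

We now allow an arbitrary joint law for $(s,y,t)$.

**Theorem 2 (Exponential Conditioning).** *Under Assumption 1, $\gamma_n\le(n+1)e^{50\sqrt n}$ for all $n$, and*

$$\Gamma\le\exp\big(C\min\{\tau^*,\ \tau^2\log(2\tau)\}\big).$$

The law of an accepted service time now depends on the state, so two stacks no longer suffice. Subsection 4.1 uses stacks indexed by dyadic ranges of patience to count preimages. Subsection 4.2 completes the proof.

### 4.1. A Distribution-Free Count.

**Proposition 1 (Preimages under Random Piecewise Translations).** *Let $M_n(x)=\#\Psi_n^{-1}(x)$. For every law of $(s,y,t)$ on $\mathbb R^3$, every $x\in\mathbb R$ and every $n\ge1$,*

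$$\mathbb EM_n(x)^2\le e^{100\sqrt n}.$$

*Proof:* We represent the two-point motion $(\Psi_n(w),\Psi_n(w'))$ by stacks. Let $G$ be the distribution function of $y$. Write $y=G^{-1}(U)$ with $U$ uniform on $(0,1)$, so that $w<y$ exactly when $G(w)<U$. Given $U$, draw $(s,t)$ from its conditional law given $y$.

(*A dyadic partition.*) Choose the integer $k\ge1$ with $\sqrt{2n}\le2^k<2\sqrt{2n}$. The *cells* of level $\ell$ are the $2^\ell$ half-open dyadic intervals of $[0,1]$, with the last one closed.

For a state $(w,w')$ and $1\le\ell\le k$, let $H_\ell$ be the union of the level-$\ell$ cells containing $G(w)$ and $G(w')$. If these cells coincide, add their sibling. Then $[0,1]=H_1\supset\dots\supset H_k$.

For $2\le\ell\le k$, the set $H_{\ell-1}\setminus H_\ell$ consists of exactly two level-$\ell$ cells. We give them *type* $\ell$. Both service decisions are constant for $U$ in such a cell. We give the two cells of $H_k$ type $*$. The probabilities that $U$ falls in a cell of each type are

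$$p_\ell=2^{1-\ell},\qquad p_*=2^{1-k}.$$

They do not depend on the state.

(*Marks and stacks.*) A mark consists of a type, drawn with these probabilities, and a fair bit choosing the left or right cell of that type.

- For each $2\le\ell\le k$, each level-$\ell$ cell $D$ and each $(e,e')\in\{0,1\}^2$, create a stack of copies of $(es-t,\ e's-t)$ conditioned on $U\in D$. There are $K_\ell=2^{\ell+2}$ stacks of type $\ell$.
- For each level-$k$ cell $D$, create a stack of copies of $(s,y,t)$ conditioned on $U\in D$. There are $K_*=2^k$ stacks of type $*$.

A mark of type $\ell$ selects the stack of its cell and of the two decisions forced by that cell. A mark of type $*$ selects the stack of its cell, and the resulting customer is offered to both coordinates. From each deterministic state, this construction has the law of the two-point motion.

(*Counting records.*) The record lists the number of items consumed from each stack, and the two decisions made for each consumed item of type $*$. Together with the stacks, it determines the displacement. Let $\mathbf n=(n_2,\dots,n_k,n_*)$ count the types among the first $n$ marks. The number of records compatible with $\mathbf n$ is

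$$R(\mathbf n)=4^{n_*}\binom{n_*+K_*-1}{n_*}\prod_{\ell=2}^k\binom{n_\ell+K_\ell-1}{n_\ell}.$$

For every $\alpha>0$, the negative binomial series gives $\binom{N+K-1}{N}\le(1+\alpha)^N(1+1/\alpha)^K$. Use $\alpha=1$ for type $*$ and $\alpha_\ell=4^{\ell-k}$ for type $\ell$. Since $1+4^i\le2^{2i+1}$ and $\sum_{i\ge0}(2i+1)2^{-i}=6$, we obtain

$$R(\mathbf n)\le2^{25\cdot2^k}\,8^{n_*}\prod_{\ell=2}^k(1+\alpha_\ell)^{n_\ell}.$$

We have $(1+\alpha_\ell)^2\le1+3\alpha_\ell$ and $\sum_\ell p_\ell\alpha_\ell\le4\cdot2^{-k}$. Because the marks are i.i.d.,

$$\mathbb ER(\mathbf n)^2\le2^{50\cdot2^k}\Big(1+63p_*+3\sum_\ell p_\ell\alpha_\ell\Big)^n\le\exp\big(35\cdot2^k+138\,n2^{-k}\big)\le e^{200\sqrt n}. \tag{11}$$

(*Returning to the original coupling.*) The function $\mathbb E[M_n(x)M_n(x')]$ is the density obtained by applying $n$ steps of the two-point kernel to Lebesgue measure on $\mathbb R^2$. In the stack construction, each realization moves points by one of at most $R(\mathbf n)$ translation vectors. Hence this density is at most $\mathbb ER(\mathbf n)\le e^{100\sqrt n}$ almost everywhere.

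Finally, $M_n$ is a finite sum of indicators of intervals that are open on the right and closed on the left, possibly unbounded. It is therefore right-continuous. Approach $(x,x)$ from above through points where the density bound holds, and apply Fatou's lemma. ∎

### 4.2. Proof of Theorem 2.

We have $N_n(x)\le M_n(x)\mathbf 1\{T^*>n\}$. Proposition 1, the Cauchy–Schwarz inequality, (2) and Lemma 3 give

$$\beta_n\le e^{50\sqrt n}\min\big\{1,\ 2^{1/2-n/(4\tau^*)}\big\},\qquad \gamma_n\le\sigma_n\le(n+1)e^{50\sqrt n}. \tag{12}$$

By Lemma 4, any $n$ satisfying (5) yields $\Gamma\le e^{C\sqrt n}$. We exhibit two such choices.

(*The bound in $\tau^*$.*) Suppose $\tau^*<\infty$. Since $L\le5\tau^*$, (12) shows that (5) holds for $n=\lceil C_0(\tau^*)^2\rceil$ with a sufficiently large absolute constant $C_0$. Thus $\Gamma\le e^{C\tau^*}$.

(*The bound in $\tau$.*) Let $n=\lceil C_0\tau^4\log^2(2\tau)\rceil$. Use the stacks of Proposition 1 on the diagonal $w=w'$, which they preserve, and keep the first coordinate.

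Choose $\ell_0$ with $8m\le2^{\ell_0}<16m$. For large $C_0$ we have $\ell_0\le k$. Declare the marks of types $2,\dots,\ell_0$ regular and their stacks main. Then $2^{\ell_0}\le K\le128m$, and a mark is rare with probability $2^{1-\ell_0}\le1/(4m)$. The stack selected by a regular mark depends on $w$ only through the level-$\ell_0$ cell containing $G(w)$. So Definition 1 is satisfied.

Let $P_{\mathbf n}$ be the probability of the type counts $\mathbf n$. A term of (9) whose record is compatible with $\mathbf n$ is at most $\min\{P_{\mathbf n},\pi_n\}$. There are at most $(n+1)^k$ values of $\mathbf n$. By Cauchy–Schwarz and (11),

$$\beta_n\le\pi_n^{1/2}\sum_{\mathbf n}R(\mathbf n)P_{\mathbf n}^{1/2}\le\pi_n^{1/2}(n+1)^{k/2}e^{100\sqrt n}\le\exp\Big(C\sqrt n+C\tau\log(2n)-\frac{c\,n}{\tau^2\log(2n)}\Big).$$

As $C_0\to\infty$, the ratio $\sqrt n/(\tau^2\log(2n))$ tends to infinity uniformly in $\tau\ge1$. Hence (5) holds for a sufficiently large absolute $C_0$, and $\Gamma\le\exp(C\tau^2\log(2\tau))$. ∎

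## 5. Lower Bounds.

A queue has *$J$ classes* if the law of $(s,y,t)$ is a mixture of $J$ laws, each with independent patience. For $a>1$, define

$$\Lambda_J(a)=2a\Big(1+\frac{a-1}{J}\Big)^J-a .$$

Thus $\Lambda_1(a)=2a^2-a$, and $\Lambda_J(a)\to2ae^{a-1}-a$ as $J\to\infty$.

**Theorem 3 (Ill-Conditioned Queues).** *Let $a>1$, $J\ge1$ and $\varepsilon>0$. There is a queue with $J$ classes that satisfies Assumption 1, has $t$ independent of $(s,y)$, and satisfies*

$$\mathbb P(t\ge1)=1/a,\qquad \tau\le\tau^*\le a,\qquad \Gamma>\Lambda_J(a)-\varepsilon .$$

*For $J=1$, its three input times are mutually independent. The queue can also be chosen to have either one of the following properties.*

1. *The triple $(s,y,t)$ has a compactly supported $C^\infty$ density, and $e_2>\Lambda_J(a)-\varepsilon$ on every sufficiently fine grid.*
2. *Some probability measure $\mu\ne p$ satisfies $\|\mu-p\|>(\Lambda_J(a)-\varepsilon)\|\mu-\mu P\|$.*

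In particular, the bound $2\theta^{-2}-\theta^{-1}$ in Theorem 1 is best possible for every $\theta\in(0,1)$.

*Proof:* (*Construction.*) Fix an integer $b\ge2$, and put $h=b^{-J}/4$ and $q=1-1/a$. Customer $i$ has a class $j_i$ that is uniform on $\{0,\dots,J-1\}$, and

$$s_i=b^{j_i}h,\qquad y_i=\tfrac12-s_i .$$

A customer therefore stays exactly when her sojourn time would be less than $1/2$. Independently, let $t_i=0$ with probability $q$ and $t_i=1$ otherwise.

Then $\tau^*\le a$ and $P=(1-q)\delta_0+qP_0$, where $P_0$ is the kernel for $t=0$. For any $\eta$ of mass zero,

$$\nu=\sum_{n\ge0}q^n\eta P_0^n\qquad\text{satisfies}\qquad\nu-\nu P=\eta. \tag{13}$$

Let $x=\frac12-\frac h2$, and let $u_z^\pm=x-zh\pm\frac h4$ for integers $0\le z<b^J$. Choose

$$\eta=2\sum_z\big(\delta_{u_z^+}-\delta_{u_z^-}\big)-\delta_{u_0^+}+\delta_{u^-_{b^J-1}} .$$

From left to right, its weights are $-1,2,-2,\dots,2,-2,1$. Hence $\|\eta\|=1$.

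Under $P_0$, the two points $u_z^\pm$ move together. A customer of class $j$ is served exactly when $b^j\le z$, and then $z$ becomes $z-b^j$. Of all these points, only $u_0^+$ lies above $x$. Let $D_n\ge1$ be the number of initial indices $z$ that are reduced to $0$ by the first $n$ customers. Then

$$\eta P_0^n\big((x,1]\big)=2\,\mathbb ED_n-1. \tag{14}$$

(*Decreasing subsequences.*) Let $n<b$. An index counted by $D_n$ determines its set $S$ of served customers. Conversely, $S$ determines the index, since $z=\sum_{i\in S}b^{j_i}$.

A set $S$ arises in this way exactly when every $i\notin S$ satisfies

$$b^{j_i}>\sum_{i'\in S,\ i'>i}b^{j_{i'}} .$$

The sum has fewer than $b$ terms. So the inequality says that $j_i>j_{i'}$ for every later $i'\in S$. Equivalently, $S$ is a down-set of the partial order

$$i\preceq i'\iff i\le i'\ \text{ and }\ j_i\le j_{i'} .$$

Down-sets correspond bijectively to antichains. Here the antichains are the index sets of the strictly decreasing subsequences of $j_1,\dots,j_n$, including the empty one. Therefore

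$$\mathbb ED_n=\sum_{l\ge0}\binom nl\binom JlJ^{-l}\qquad(n<b). \tag{15}$$

Since $\sum_nq^n\binom nl=a(a-1)^l$, equations (13)–(15) give

$$\Gamma\ge\nu\big((x,1]\big)\ge\sum_{n<b}q^n(2\,\mathbb ED_n-1)\longrightarrow\Lambda_J(a)\qquad\text{as }b\to\infty .$$

Fix $b$ large enough that $\nu((x,1])>\Lambda_J(a)-\varepsilon$.

(*Property 1.*) Add to $s$, $y$ and $t$ independent noises with smooth densities supported in $(0,\kappa)$. For small $\kappa$, the new kernel and its grid approximations still have the form $(1-q)\delta_0+qP_0$, with a modified $P_0$.

The unperturbed $P_0$-trajectories from the atoms of $\eta$ stay at distance at least $h/4$ from $0$, from $x$ and from all patience values. For each fixed $n$, the left side of (14) is therefore unchanged once $\kappa$ and the mesh are small enough. The tail of the series (13) is uniformly small, because $q<1$ and $\eta$ is a fixed finite measure. The strict lower bound thus persists for both kernels, and (3) transfers it to $e_2$.

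(*Property 2.*) Return to the unsmoothed queue. With a small probability $\kappa$, replace $s$ by a uniformly chosen point of the support of $\eta$, leaving $y$ unchanged. There are still $J$ classes, and $s+y\le1$. Each term of (13) converges in total variation as $\kappa\to0$, so the strict lower bound persists.

The new $\nu$ is carried by finitely many multiples of $h/4$, all reachable from $0$. The stationary law charges each of them. Hence $\mu=p+\alpha\nu$ is a probability measure for small $\alpha>0$, and it has the required ratio. ∎

**Remark 1 (sharpness of the transient bounds).** By (14) and Lemma 1, the example has $\gamma_n\ge q^n(2\,\mathbb ED_n-1)$. Taking $J=1$ and $q\to1$ shows that the bound $2n+1$ is best possible. As $J\to\infty$, the right side of (15) tends to $\sum_l\binom nl/l!$. This is at least $e^{(2-o(1))\sqrt n}$, by Stirling's formula at $l=\lfloor\sqrt n\rfloor$. Also $M_n(x)\ge D_n$ when $t=0$. Hence the worst cases of $\gamma_n$ and of $\mathbb EM_n(x)$ over all input laws are both $e^{\Theta(\sqrt n)}$.

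**Remark 2 (a fixed number of classes).** With $J$ classes, use the class and the patience time as the mark, and use two stacks per class. Given the marks, there are at most $(n+1)^J$ records. Thus $\beta_n\le(n+1)^J$ and $\gamma_n\le(n+1)^{J+1}$. Also $\beta_n\le(n+1)^{2J}\pi_n$ by (9). Lemma 4 gives $\Gamma\le C_J(\tau\log^2(2\tau))^{J+2}$, where $C_J$ depends only on $J$. Theorem 3 shows that the order $\tau^{J+1}$ occurs.

## 6. Errors of Perturbation and Finite Approximation.

The bounds on $\Gamma$ give error estimates that require no linear programs.

**Corollary 1 (Error Bounds without Smooth Patience).** *Suppose Assumption 1 holds.*

1. *Let $t,s,y$ be mutually independent, with distribution functions $A,B,G$. Let $p'$ be a stationary law of a second queue with mutually independent inputs $A',B',G'$ and $s'+y'\le1$. Then*

$$\|p'-p\|\le C\tau^2\log^4(2\tau)\,\big(\|A-A'\|_\infty+\|B-B'\|_\infty+\|G-G'\|_\infty\big).$$

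2. *Let $t$ be independent of $(s,y)$. Let $\hat p$ be a stationary law of $\hat P$ on a grid of mesh $\Delta$. Then*

$$\|\hat p-p\|\le\Gamma\,\sup_z\mathbb P(z<t<z+\Delta).$$

*Proof:* For the first claim, write

$$P(u,[0,x])=(1-G(u))\,\mathbb P(s-t\le x-u)+G(u)\,\mathbb P(t\ge u-x).$$

Replacing one input distribution function changes this expression by at most the supremum norm of the change. The sum of the three norms therefore bounds $\|p'-p'P\|=\|p'(P'-P)\|$. Apply (P1) and Theorem 1.

For the second claim, $\hat p$ is obtained by rounding $\hat pP$ up to the grid. Thus $\|\hat p-\hat pP\|$ is at most the largest mass that $\hat pP$ puts strictly between adjacent grid points. Conditioning on the state and on $(s,y)$ bounds this mass by $\sup_z\mathbb P(z<t<z+\Delta)$. Apply (P1). ∎

Under the hypotheses of the second claim, the scheme of [14] is consistent whenever $A$ is continuous, and its error is $O(\Delta)$ whenever $A$ is Lipschitz. No bound on $G'$ or $A''$ is needed. This covers deterministic patience, for which the kernel error $e_1$ need not tend to zero. Lemma 1 converts both estimates into error bounds for performance functions of bounded variation.

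## 7. Conclusion.

For G/G/1+G queues with bounded service and patience times, the mean emptying time controls the conditioning of the balance equations under the supremum norm. The worst case is nearly quadratic when patience is independent, polynomial for a fixed number of customer classes, and exponential in $\tau^*$ in general. A small residual can therefore be much weaker evidence of accuracy when service and patience are dependent.

Two gaps remain. We do not know whether the logarithmic factor in Theorem 1 can be removed, or whether Theorem 2 holds with the bound $e^{C\tau}$. The absolute constants have not been optimized, so for a particular smooth instance the computed bound of [14] may be much smaller than ours.

## Appendix A. Results Quoted from the Literature.

**Theorem A.1 (Kac's formula; Section 10.2 of [17]).** *Suppose a Markov chain reaches the state $0$ almost surely from every state, and its return time $T$ from $0$ has finite mean. Then it has a unique stationary distribution $p$. For every bounded measurable $g$,*

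$$p(g)=\frac{\mathbb E_0\sum_{0\le i<T}g(X_i)}{\mathbb E_0T}.$$

**Theorem A.2 (Lemmas 2 and 3 and Remark 1 of [14]).** *Suppose the finite chain has exactly one closed communicating class. Then $\nu\mapsto\nu-\nu\hat P-\nu(\Omega)\delta_0$ extends to an invertible operator on the completion of the finite signed measures under $\|\cdot\|$. The norm of its inverse is the constant $e_2$ in Theorem 1 of [14].*

Theorem A.2 is used only to identify $e_2$ in (3).
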